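\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage{microtype}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\muLN}{\hat{\mu}_{\mathrm{LN}}}
\newcommand{\muHT}{\hat{\mu}_{\mathrm{HT}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Local normalization for IPW estimation:\\ sub-Gaussian tails under network dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When sampling indicators are dependent, as in experiments on networks, the Horvitz--Thompson, H\'ajek and adaptively normalized estimators can all have tails as heavy as Chebyshev's inequality allows. We show that this can be avoided whenever the outcomes lie in $[0,1]$, the inverse probability weights are known, and a dependency graph is known. We construct a randomized weighted average of the observed outcomes whose error is at most $15\sigma\sqrt{\log(14/\delta)}$ with probability $1-\delta$, for every $\delta$. Here $\sigma^2$ is a dependency-graph bound on the Horvitz--Thompson variance. For fair-coin experiments with full-neighborhood exposure, it is at most twice the worst-case value of that variance. The result needs no uniform overlap and no degree bound. The estimator has no tuning parameter, uses no joint inclusion probabilities, and runs in near-linear time. In Bernoulli experiments where each unit is observed when a set of at most $m$ treatments is switched on, it is minimax over random outcomes at every $\delta\le 1/8$, up to a factor depending only on $m$. The same construction gives finite-sample confidence intervals that need no variance estimate, and policy learning guarantees under interference that depend only on the weights of the comparator policy.
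\end{abstract}

\section{Introduction}

Suppose that we want the average $\mu$ of $n$ bounded responses $Y_1,\ldots,Y_n$, and that $Y_k$ is revealed only when an indicator $I_k$ with known mean $p_k$ equals one. Inverse probability weighting (IPW) gives unit $k$ the weight $w_k=I_k/p_k$ and forms the sums
\[
\hat S=\sum_{k=1}^n w_kY_k\qquad\text{and}\qquad \hat n=\sum_{k=1}^n w_k .
\]
The Horvitz--Thompson estimator \cite{ht} is $\muHT=\hat S/n$, and the H\'ajek estimator is $\hat S/\hat n$. Following a proposal of Trotter and Tukey \cite{tt}, Khan and Ugander \cite{ku} let the data choose an affine combination of the two denominators. Their \emph{adaptively normalized} estimator corrects $\muHT$ by a multiple of $n-\hat n$. For independent indicators with overlap, its asymptotic variance is no larger than that of either classical estimator.

Khan and Ugander leave open what should be done when the indicators are dependent, and they name policy evaluation on networks as a target. They also report that their normal-approximation intervals undercover. These questions meet in experiments with interference, where a unit reveals the outcome of interest only if its whole neighborhood receives the right treatment. The probabilities $p_k$ are then very small, units are observed in clumps, and a few hubs may affect much of the population. A variance calculation says little in this regime. Reliable intervals, and selection among many policies, require control of the tails.

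We prove that Gaussian-type tails can be attained on every dependency graph. For outcomes in $[0,1]$, our \emph{locally normalized} estimator satisfies
\begin{equation}
\P\Big(|\muLN-\mu|>15\,\sigma\sqrt{\log(14/\delta)}\Big)\le\delta\quad\text{for all }\delta\in(0,1),\qquad
\sigma^2=\frac1{n^2}\sum_{k\sim l}\max\{1,\E[w_kw_l]\}.
\label{eq:headline}
\end{equation}
The sum runs over ordered pairs of units that are equal or adjacent in the graph. Applied to $\muHT$, the same quantity yields only the Chebyshev radius $\sigma/\sqrt\delta$. The estimator is told neither $\delta$ nor $\sigma$. Theorem~\ref{thm:main} gives a stronger form of \eqref{eq:headline} that remains informative when a few units make $\sigma$ very large or infinite. Section~\ref{subsec:opt} gives matching lower bounds for several families of designs, and Section~\ref{sec:apps} gives applications.

\paragraph{Motivation for local normalization.}
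Take $3h$ independent villages of $h+1$ people each, with a binary response that is constant within each village. Usually one random person per village is observed. With probability $(h+1)^{-2}$, the whole village is observed instead. Every person has the same $p_k$, so there is no large weight to trim.

Now suppose that the sample contains $2h$ ones and $2h$ zeros. It has $h$ more observations than usual, and $\hat n-n$ detects this excess. But the excess could be a village of ones, in which case $\mu=1/3$, or a village of zeros, in which case $\mu=2/3$. No correction based on $\hat n-n$ can tell these apart, and the event has probability of order $1/h$, which is also the order of $\sigma^2$. The excess weight has to be removed from the place where it arose.

With disjoint villages we could trim village totals. A general graph has no such partition, and discounting every unit with a heavy neighborhood is dangerous, because one heavy clump may border many ordinary units. We instead let each observed unit, with a probability that grows with its weight, mute its neighbors of higher degree. A muted unit cannot mute others, so a heavy clump shuts itself down after little damage to its surroundings. The overall strength of the muting is then chosen by comparing the remaining weight with $n$, as in adaptive normalization.

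\subsection{Related work}

IPW estimation under interference is developed in \cite{gcr,as}, and Zhao \cite{zhao} studies optimal control variates in settings that include it. These works concern variances and limit distributions. S\"avje, Aronow and Hudgens \cite{sah} show that Chebyshev's inequality can be sharp for the Horvitz--Thompson estimator under interference. Recent nonasymptotic intervals for randomized experiments \cite{sandoval,freidling} are developed for the case without interference. Viviano \cite{viviano} proves policy learning guarantees on networks under conditions on overlap and maximum degree.

For independent data, sub-Gaussian estimation from two moments is well understood \cite{catoni,dllo}. Versions for importance weights appear in \cite{metelli,gnp,sakhi}, with a parameter that is tuned to the confidence level. On a graph with no edges, our weights at a fixed scale are the logarithmic smoothing of \cite{sakhi}, applied to the weights alone. Choosing a shrinkage parameter by normalizing the weights is also what empirical likelihood does \cite{klm}. Median-of-means methods extend to $U$-statistics \cite{jl}, but they use independent blocks that each estimate the same target, and a general network has none.

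The standard general tool for dependency graphs is to split the units into color classes \cite{janson04}. Combined with a robust estimator in each class, this gives the variance proxy $\chi n^{-2}\sum_k 1/p_k$, where $\chi$ is the fractional chromatic number. That proxy multiplies the cost of dependence by the cost of rare observation. It can exceed one while $\sigma\to0$ (Example~\ref{ex:subsets}).

Our proofs borrow from probabilistic combinatorics. Nonnegative locally dependent sums have light lower tails \cite{janson90,suen,janson98} and can have much heavier upper tails \cite{jr}. Subfamilies that are disjoint or sparse have light upper tails \cite{et,warnke}. In work on locally decodable codes, Goldberg, Gur and Saraogi \cite{ggs} use self-bounding functions to prove concentration for a capped Horvitz--Thompson estimator, indexed by sets of bounded size of independent Bernoulli coordinates. What we add is a fast rule that retains \emph{both} light tails for an arbitrary dependency graph. We know of no earlier estimator satisfying \eqref{eq:headline} with a universal constant, even one tuned to $\delta$ and $\sigma$.

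\section{Problem formulation and notation}

Let $G$ be a graph on $[n]=\{1,\ldots,n\}$. We write $k\sim l$ if $k=l$ or $k$ and $l$ are adjacent, and we set
\[
N[k]=\{l:l\sim k\},\qquad N[J]=\bigcup_{k\in J}N[k],\qquad g_k=|N[k]|.
\]
Units are labeled so that $g_1\le\cdots\le g_n$. A set of units is \emph{stable} if no two of its members are adjacent.

\begin{assumption}[Bounded outcomes and local dependence]
\label{ass:main}
The random pairs $(w_k,Y_k)$ satisfy $w_k\ge0$, $\E[w_k]=1$ and $0\le Y_k\le1$. Whenever $A,B\subseteq[n]$ are disjoint and no edge of $G$ joins them, $(w_k,Y_k)_{k\in A}$ is independent of $(w_k,Y_k)_{k\in B}$.
\end{assumption}

We observe $G$, the weights, and those $Y_k$ with $w_k>0$. The target is
\[
\mu=\frac1n\sum_{k=1}^n\E[w_kY_k].
\]
For fixed outcomes, this is the finite population mean. For a graph with no edges, the model includes the super-population model of \cite{ku}, after rescaling the outcomes. The weights may also be likelihood ratios of a stochastic policy.

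Our bounds use the quantities
\begin{equation}
d_k=\sum_{l\sim k}\max\{1,\E[w_kw_l]\},\qquad
\Psi(\theta)=\sum_{k=1}^n\min\{1,\theta d_k\},\qquad
r(L)=\frac1n\inf_{\theta>0}\Big\{\Psi(\theta)+\frac L\theta\Big\},
\label{eq:defs}
\end{equation}
where $d_k=\infty$ is allowed. Then $\sigma^2=n^{-2}\sum_kd_k$, and
\[
\var(\muHT)\le\sigma^2,\qquad \Psi(\theta)\le\theta n^2\sigma^2,\qquad r(L)\le2\sigma\sqrt L .
\]
A unit with a very large $d_k$ can dominate $\sigma$, but its term in $\Psi$ adds at most $1/n$ to $r(L)$.

\begin{example}[Bernoulli experiments with full exposure]
\label{ex:full}
Let $Z_1,\ldots,Z_K$ be independent treatments with $Z_j\sim\mathrm{Ber}(q_j)$ and $0<q_j<1$. Unit $k$ has a nonempty set $A_k\subseteq[K]$, such as its neighborhood in a social network, and $I_k=\prod_{j\in A_k}Z_j$. Join $k$ and $l$ in $G$ when $A_k$ meets $A_l$. Writing $q_T=\prod_{j\in T}q_j$, we have $\E[w_kw_l]=1/q_{A_k\cap A_l}$. If every $q_j\le1/2$, then $\cov(w_k,w_l)\ge\E[w_kw_l]/2$ for $k\sim l$. Taking $Y\equiv1$ shows that the largest variance of $\muHT$ over outcomes in $[0,1]$ lies between $\sigma^2/2$ and $\sigma^2$.
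\end{example}

Assumption~\ref{ass:main} holds with the same graph when $I_k$ and $Y_k\in[0,1]$ are arbitrary functions of $(Z_j)_{j\in A_k}$, as long as $p_k>0$. It therefore covers general exposure mappings, whether or not they are monotone.

\begin{example}[The loss from coloring]
\label{ex:subsets}
In Example~\ref{ex:full}, use fair coins and let the $A_k$ be all subsets of size $m$. The units whose sets contain a given treatment form a clique, so $\chi\ge nm/K$, and the coloring proxy is at least $2^mm/K$. On the other hand, let $H$ be the size of the intersection of two independent random $m$-sets. Comparing the hypergeometric law with the binomial gives
\[
\sigma^2=\E[2^H;H\ge1]\le2\big(\E[2^H]-1\big)\le2\big(e^{m^2/K}-1\big).
\]
For $m=\lceil\log_2K\rceil$, the coloring proxy is at least one, while $\sigma^2=O(\log^2K/K)$.
\end{example}

\section{Local normalization}

We first define a family of weights indexed by a scale $s$ and bound both of its tails. We then select $s$ from the data, and finally compare the result with lower bounds. All probabilities include the estimator's own coin flips. Proofs not given here are in Appendix~\ref{app}.

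\subsection{Weights at a fixed scale}

Fix $s>0$. At the start no unit is muted. Visit the units in the order $k=1,\ldots,n$, which is the order of increasing degree, and do the following.
\begin{enumerate}
\item If $k$ is muted, set $\omega_k(s)=0$.
\item Otherwise set $\omega_k(s)=s^{-1}\log(1+sw_k)$. Then, using a fresh coin, let $k$ \emph{fire} with probability $sw_k/(1+sw_k)$. If it fires, mute all its neighbors $l>k$.
\end{enumerate}
Write $\hat S_s=\sum_k\omega_k(s)Y_k$ and $\hat n_s=\sum_k\omega_k(s)$. An unobserved unit has weight zero and never fires. Hence, after sorting, one pass takes time linear in the size of the subgraph of observed units. The outcomes play no part in forming the weights.

\begin{theorem}
\label{thm:fixed}
Suppose that Assumption~\ref{ass:main} holds, with $\E[w_k]=1$ relaxed to $\E[w_k]\le1$. For every $s>0$,
\begin{enumerate}[(i)]
\item $\E\exp\{s(\hat S_s-n\mu)\}\le1$;
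\item $\E\exp\{\theta(n\mu-\hat S_s)\}\le\exp\{16\,\theta\,\Psi(\theta)\}$ for every $\theta\ge s$;
\item $0\le n\mu-\E[\hat S_s]\le sn^2\sigma^2/2$.
\end{enumerate}
\end{theorem}

Part (i) says that muting removes the heavy upper tail, whatever the second moments are. Part (ii) says that it does not create a heavy lower tail in the process. The order of the visits matters here. Since high-degree units never affect low-degree units, the proof can discard a different set of hubs for each $\theta$, although the algorithm does not know $\theta$. This is what allows a single estimator to work at every confidence level.

One pass is enough for the theorem. By Jensen's inequality, it also holds for weights averaged over repeated passes, which reduces the dependence on the coins.

\subsection{Choosing the scale from the data}

Part (i) is strongest for large $s$, but a large $s$ removes too much weight. We use the largest scale at which the weights still nearly sum to $n$. Run one pass for each $s$ in the grid
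\[
\Gamma=\{2^j/n:\ j=0,1,\ldots,\lceil\log_2n\rceil\},
\]
and let
\begin{equation}
\hat s=\max\{s\in\Gamma:\ \hat n_s\ge n-1/s\}.
\label{eq:shat}
\end{equation}
The set is nonempty because it contains $1/n$. If $\hat n_{\hat s}>n$ and $2\hat s\in\Gamma$, let $\omega$ be the convex combination of $\omega(\hat s)$ and $\omega(2\hat s)$ whose entries sum to $n$. It exists because $\hat n_{2\hat s}<n$. In all other cases let $\omega=\omega(\hat s)$. The \emph{locally normalized estimator} is
\begin{equation}
\muLN=\frac{\sum_k\omega_kY_k}{\sum_k\omega_k},
\label{eq:LN}
\end{equation}
with the value $1/2$ if all weights vanish.

\begin{theorem}
\label{thm:main}
Suppose that Assumption~\ref{ass:main} holds. For every $\delta\in(0,1)$, with $L=\log(14/\delta)$,
\[
\P\Big(|\muLN-\mu|>\min\big\{20\,r(L),\ 15\,\sigma\sqrt L\big\}\Big)\le\delta .
\]
\end{theorem}

Normalization enters the proof as follows. Weights that sum to $n$ overestimate the total of $Y$ exactly when they underestimate the total of $1-Y$. We may therefore bound either error by either tail. We use Theorem~\ref{thm:fixed}(i) when $\hat s$ is large and Theorem~\ref{thm:fixed}(ii) when it is small.

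\subsection{Optimality of local normalization}
\label{subsec:opt}

\paragraph{The graph must be used.}
Call an estimator \emph{graph-blind} if it is a symmetric function of the triples $(p_k,I_k,I_kY_k)$. This class contains the Horvitz--Thompson, H\'ajek, adaptively normalized, clipped and empirical likelihood estimators.

\begin{proposition}
\label{prop:blind}
For $h\ge4$, the village design of the introduction has $\sigma^2\le2/(3h)$. For every graph-blind estimator $\hat\mu$, there is a fixed binary population on which
\[
\P(|\hat\mu-\mu|\ge1/6)\ge\frac1{3h}\ge\frac{\sigma^2}2 .
\]
\end{proposition}

\begin{proof}
Let the villages be the cliques of $G$, and put $\epsilon=(h+1)^{-2}$. The common inclusion probability $p$ is at least $1/(h+1)$. Thus $\E[w_k^2]\le h+1$, and $\E[w_kw_l]=\epsilon/p^2\le1$ for distinct members of a village. So $d_k\le2h+1$, and $n=3h(h+1)$ gives the bound on $\sigma^2$.

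Consider the population with $h$ villages of ones and $2h$ villages of zeros, and the population obtained by exchanging ones and zeros. In each, consider the event that exactly one village is fully observed and that it is of the minority type. Its probability is
\[
h\epsilon(1-\epsilon)^{3h-1}\ge\frac{16}{25h}\cdot\frac{14}{25}\ge\frac1{3h}.
\]
On this event the sample contains $2h$ ones and $2h$ zeros, so $\hat\mu$ takes the same value in both populations. Their means are $1/3$ and $2/3$.
\end{proof}

For $\muLN$, Theorem~\ref{thm:main} bounds the same probability by $14e^{-c/\sigma^2}$, with $c>0$ universal.

\paragraph{Minimax lower bounds.}
Now fix any design $(I_k)$ with dependency graph $G$, and any partition of the units into cliques of $G$. For a part $C$, let $\rho_C$ be the probability that some unit of $C$ is observed. Define $\underline\Psi$ and $\underline r$ as in \eqref{eq:defs}, with $d_k$ replaced by $\underline d_k=|C|/\rho_C$ for $k\in C$.

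\begin{theorem}
\label{thm:lower}
Let $0<\delta<1/4$ and $L=\log(1/(4\delta))$. For every estimator $\hat\mu$, which may be randomized and may depend on $\delta$ and on the whole design, there are random outcomes, independent of the design and satisfying Assumption~\ref{ass:main}, such that
\[
\P\big(|\hat\mu-\mu|\ge\underline r(L)/8\big)\ge\delta .
\]
In Example~\ref{ex:full}, the partition can be chosen so that
\begin{enumerate}[(i)]
\item $\underline r(L)\ge4^{-(m+1)}r(L)$, if $|A_k|\le m$ for all $k$;
\item $\underline r(L)\ge r(L)/3$, if the coins are fair and the $A_k$ are the closed neighborhoods of a regular network, of any degree, with girth at least five.
\end{enumerate}
\end{theorem}

We have $r(cL)\le c\,r(L)$ for $c\ge1$, and $\log(14/\delta)\le7\log(1/(4\delta))$ for $\delta\le1/8$. Theorems~\ref{thm:main} and~\ref{thm:lower} therefore determine the minimax error of each of these designs at every $\delta\le1/8$, and show that one estimator attains it. The gap is a factor depending only on $m$ in case (i), and a universal factor in case (ii). Case (i) allows arbitrary treatment probabilities, and allows one treatment to affect arbitrarily many units. It includes cluster randomization ($m=1$) and outcomes on the edges of an arbitrary network ($m=2$).

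\subsection{Connections to counting and to experimental design}

The units that fire form a stable set, and $\exp(s\hat n_s)$ is Knuth's sequential estimator \cite{knuth} of the polynomial $\sum_{J\text{ stable}}\prod_{k\in J}sw_k$. Each term of this polynomial is a product of independent variables, which is the observation behind the Erd\H{o}s--Tetali lemma \cite{et}. This accounts for Theorem~\ref{thm:fixed}(i).

For part (ii), we sum over the possible sets of firing units and apply a lower-tail bound to the units that are not adjacent to them. Krivelevich \cite{kriv} combines disjoint witnesses with a lower-tail bound in a related way in Ramsey theory. In our setting the sum over firing sets costs roughly $e^{sn}$, which would be far too much. The firing probabilities are chosen so that the chance that the other units do \emph{not} fire cancels this factor.

The conflict graph design of \cite{cgd} also resolves conflicts between units through an ordering. It does so when treatments are assigned, whereas muting is applied to data from an experiment that has already been run.

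\section{Applications}
\label{sec:apps}

\subsection{Confidence intervals}

Theorem~\ref{thm:fixed}(i) gives a lower confidence bound. Applying it to $1-Y$, as is customary in off-policy evaluation \cite{klm}, gives an upper one. For $s,\ell>0$, define
\[
\mathcal I(s,\ell)=\Big[\frac{\hat S_s-\ell/s}n,\ \frac{\hat S_s+(n-\hat n_s)+\ell/s}n\Big]\cap[0,1].
\]
The observed shortfall $n-\hat n_s$ takes the place of a variance estimate. An interval whose endpoints cross is empty and has length zero.

\begin{theorem}
\label{thm:ci}
Suppose that Assumption~\ref{ass:main} holds, and let $\delta\in(0,1)$.
\begin{enumerate}[(i)]
\item For $\ell=\log(2/\delta)$ and any fixed $s$, the interval $\mathcal I(s,\ell)$ contains $\mu$ with probability at least $1-\delta$. If $\sigma<\infty$ and $s=2\sqrt\ell/(n\sigma)$, its expected length is at most $2.2\,\sigma\sqrt{\ell}$.
\item For $\ell=\log(2|\Gamma|/\delta)$, the interval $\bigcap_{s\in\Gamma}\mathcal I(s,\ell)$ contains $\mu$ with probability at least $1-\delta$. With probability at least $1-\delta$, its length is at most $16\,r(\ell)$.
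\end{enumerate}
\end{theorem}

The second interval uses no joint inclusion probabilities, at the price of an additive term of order $\log\log n$ in $\ell$. It can also protect another estimator $\hat\mu$, such as a control variate estimator from \cite{ku,zhao} that has small variance on the outcomes at hand. With probability at least $1-2\delta$, the projection of $\hat\mu$ onto this interval has error at most $\min\{|\hat\mu-\mu|,16\,r(\ell)\}$.

\subsection{Treatment effect estimation}

Let $\tau=\mu_1-\mu_0$ contrast two exposures, such as global treatment and global control, each satisfying Assumption~\ref{ass:main}. Let $\hat\tau$ be the difference of the two locally normalized estimators. A union bound gives
\[
\P\Big(|\hat\tau-\tau|>15(\sigma_1+\sigma_0)\sqrt{\log(28/\delta)}\Big)\le\delta .
\]

Exponential tails also survive conditioning. Suppose that outcomes are fixed and that the actual design is a Bernoulli design conditioned on an event of probability $\alpha$, as in rerandomization. If we use the weights and graph of the Bernoulli design, the same bound holds with $\log(28/(\alpha\delta))$ in place of $\log(28/\delta)$. For balanced complete randomization of an even number $K$ of treatments, $\alpha\ge(2K)^{-1/2}$.

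\subsection{Policy learning}

Let the treatments be as in Example~\ref{ex:full}, and let $Y_k(Z)\in[0,1]$ be an unknown function of $Z_{A_k}=(Z_j)_{j\in A_k}$. A policy is an assignment $\pi\in\{0,1\}^K$, with value $\mu(\pi)=n^{-1}\sum_kY_k(\pi)$ and weights
\[
w_k^\pi=\frac{\one\{Z_{A_k}=\pi_{A_k}\}}{\P(Z_{A_k}=\pi_{A_k})}.
\]
Write $\hat S^\pi_s$, $\Psi_\pi$, $r_\pi$ and $\sigma_\pi$ for the corresponding quantities. Given a fixed class $\Pi$, put $\ell=\log(2|\Pi||\Gamma|/\delta)$, and let $\hat\pi$ maximize $\max_{s\in\Gamma}\{\hat S_s^\pi-\ell/s\}$ over $\Pi$.

\begin{theorem}
\label{thm:policy}
For each $\pi\in\Pi$, with probability at least $1-\delta$,
\[
\mu(\pi)-\mu(\hat\pi)\le16\min\big\{r_\pi(\ell),\ \sigma_\pi\sqrt\ell\big\}.
\]
\end{theorem}

Only the weights of the comparator $\pi$ appear, so $\Pi$ may contain policies that the experiment covers very poorly. This extends the guarantees for pessimistic learning in \cite{gnp,sakhi} to interference. If the policies are rules of VC dimension $v$ applied to fixed covariates, then $\log|\Pi|\le v\log(K+1)$ by Sauer's lemma. We do not claim that the maximization over $\Pi$ can be done efficiently.

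\subsection{Unbounded responses}

When the confidence level and a variance bound are given, boundedness can be dropped. The result is a sub-Gaussian mean estimator for heavy-tailed, locally dependent data.

\begin{corollary}
Let $X_1,\ldots,X_n$ be real random variables with dependency graph $G$, scaled so that $\E|X_k|\le1$. Let $v$ be a known finite upper bound on $\sum_{k\sim l}\max\{1,\E|X_kX_l|\}$. Put $L=\log(4/\delta)$ and $s=\sqrt{L/(8v)}$, and run one pass with $w_k=|X_k|$. With probability at least $1-\delta$,
\[
\Big|\sum_k\omega_k(s)\operatorname{sign}(X_k)-\sum_k\E[X_k]\Big|\le12\sqrt{vL}.
\]
\end{corollary}

\begin{proof}
Apply parts (i) and (ii) of Theorem~\ref{thm:fixed}, with $\theta=s$, to the outcomes $\one\{X_k>0\}$ and $\one\{X_k<0\}$. By Markov's inequality, outside four events of probability at most $e^{-L}$ each, the error is at most $16sv+2L/s=8\sqrt{2vL}$.
\end{proof}

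\section{Discussion}

Adaptive normalization uses the difference between $\hat n$ and $n$ as evidence about the error of an IPW estimator. Under dependence, this evidence has to be combined with the location of the excess weight. Doing so turns the Chebyshev radius $\sigma/\sqrt\delta$ into a radius of order $\sigma\sqrt{\log(1/\delta)}$, for bounded outcomes on any known dependency graph.

Several questions remain. We have not optimized the constants or evaluated the method in simulations. The scale $\sigma$ is a worst-case quantity that ignores cancellation between covariances, and we prove optimality only for the designs in Theorem~\ref{thm:lower}, with random outcomes. Finally, the graph must be known and must capture all dependence. Some assumption beyond a variance bound is unavoidable: a design that observes nothing with probability $\epsilon$ and everything otherwise has Horvitz--Thompson variance $O(\epsilon)$, yet every estimator has constant error with probability of order $\epsilon$ on some population. It would be useful to know whether dependence that decays with distance is enough.

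\appendix

\section{Technical proofs}
\label{app}

\subsection{Proof of Theorem~\ref{thm:fixed}}

We begin with a Laplace transform version of Suen's inequality. Its proof follows the approach of \cite{janson98}, with an induction of the kind used for the Lov\'asz local lemma.

\begin{lemma}
\label{lem:suen}
Let $(X_k)_{k\in U}$ be nonnegative, square-integrable random variables with dependency graph $G$ restricted to $U$. Put $x_k=\E[X_k]$, and suppose that $\sum_{l\in U\cap N[k]}x_l\le1/8$ for every $k\in U$. Then
\[
\E\exp\Big(-\sum_{k\in U}X_k\Big)\le\exp\Big(-\sum_{k\in U}x_k+\sum_{k,l\in U:\,k\sim l}\E[X_kX_l]\Big).
\]
\end{lemma}

\begin{proof}
For $A\subseteq U$ and $t\in[0,1]$, write $X(A)=\sum_{k\in A}X_k$ and $f_t(A)=\E[e^{-tX(A)}]$. We claim that
\begin{equation}
f_t(A\cup\{k\})\ge(1-2x_k)f_t(A)\qquad\text{for }k\in U\setminus A.
\label{eq:lll}
\end{equation}
We argue by induction on $|A|$. Adding the elements of $A\cap N[k]$ one at a time, the induction hypothesis gives $f_t(A)\ge\frac34f_t(A\setminus N[k])$. This is also true when $A$ is empty. Since $e^{-tX_k}\ge1-X_k$ and $X_k$ is independent of $X(A\setminus N[k])$,
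\[
f_t(A\cup\{k\})\ge f_t(A)-\E\big[X_ke^{-tX(A\setminus N[k])}\big]=f_t(A)-x_kf_t(A\setminus N[k]).
\]
This proves \eqref{eq:lll}. Iterating \eqref{eq:lll} shows that, for all $k,l\in U$,
\begin{equation}
f_t\big(U\setminus(N[k]\cup N[l])\big)\le2f_t(U).
\label{eq:ratio}
\end{equation}

Next, for $k\in U$,
\begin{align*}
\E\big[X_ke^{-tX(U)}\big]
&\ge\E\Big[X_k\Big(1-t\sum_{l\in U\cap N[k]}X_l\Big)e^{-tX(U\setminus N[k])}\Big]\\
&\ge x_kf_t(U\setminus N[k])-t\sum_{l\in U\cap N[k]}\E[X_kX_l]\,f_t\big(U\setminus(N[k]\cup N[l])\big)\\
&\ge f_t(U)\Big(x_k-2t\sum_{l\in U\cap N[k]}\E[X_kX_l]\Big).
\end{align*}
The second line drops the variables in $N[l]$ from the exponent of each subtracted term, and then uses independence. The third uses \eqref{eq:ratio} and the fact that $f_t$ decreases as its argument grows. The sum over $k$ of the left side is $-\frac{d}{dt}f_t(U)$. Divide by $f_t(U)$ and integrate over $t\in[0,1]$.
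\end{proof}

In the rest of this subsection, let
\[
\bar w_k=\E[w_k]\le1,\qquad \mu_k=\E[w_kY_k]\le1,\qquad \tilde w_k=s^{-1}\log(1+sw_k).
\]
Note that $w_k-sw_k^2/2\le\tilde w_k\le w_k$. By ``the data'' we mean all the pairs $(w_k,Y_k)$.

\begin{proof}[Proof of part (i)]
Condition on the data. For $U\subseteq[n]$, define
\[
F(U)=\sum_{J\subseteq U\text{ stable}}\ \prod_{l\in J}sw_lY_l,
\]
where the empty set contributes one. Let $U_k$ be the set of units $l\ge k$ that are not muted just before step $k$, and put
\[
M_k=\exp\Big(s\sum_{l<k}\omega_l(s)Y_l\Big)F(U_k),\qquad k=1,\ldots,n+1.
\]
We show that $M_k$ is a supermartingale with respect to the coins.

If $k\notin U_k$, then $M_{k+1}=M_k$. Otherwise, write $\lambda=sw_k$, $y=Y_k$, $A=F(U_k\setminus\{k\})$ and $B=F(U_k\setminus N[k])$. Then $B\le A$ and $F(U_k)=A+\lambda yB$. After step $k$, the factor $F(U_k)$ is replaced by a random factor with mean
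\[
(1+\lambda)^y\,\frac{A+\lambda B}{1+\lambda}\le(1+\lambda y)\,\frac{A+\lambda yB}{1+\lambda y}=F(U_k).
\]
Here we used $(1+\lambda)^y\le1+\lambda y$ and the fact that $u\mapsto(A+uB)/(1+u)$ is nonincreasing.

It follows that $\E[e^{s\hat S_s}\mid\text{data}]\le M_1=F([n])$. The pairs indexed by a stable set are mutually independent, so
\[
\E[F([n])]=\sum_{J\text{ stable}}\ \prod_{l\in J}s\mu_l\le\prod_{l=1}^n(1+s\mu_l)\le e^{sn\mu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (ii)]
Fix $\theta\ge s$, and define
\[
V=\{k:16\theta g_k\le1\},\qquad H=\{k\in V:\theta d_k\le1\},\qquad X_k=(s+\theta Y_k)\tilde w_k .
\]
The set $V$ is an initial segment of the order, so units outside $V$ have no effect on what happens in $V$.

\emph{Summing over the units that fire.} The units of $V$ that fire form a stable set. For a stable $J\subseteq V$, let $B(J)$ be the set of units in $V$ with no earlier neighbor in $J$. It contains both $J$ and $V\setminus N[J]$. The firing set in $V$ equals $J$ exactly when the coins of $J$ succeed and the coins of $B(J)\setminus J$ fail. Given the data, this has probability
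\[
\prod_{k\in J}sw_k\prod_{k\in B(J)}\frac1{1+sw_k}=\Big(\prod_{k\in J}sw_k\Big)\exp\Big(-s\sum_{k\in B(J)}\tilde w_k\Big).
\]
On this event, $\hat S_s\ge\sum_{k\in B(J)}\tilde w_kY_k$. Since $B(J)\supseteq H\setminus N[J]$ and $X_k\ge0$,
\begin{equation}
\E\big[e^{-\theta\hat S_s}\mid\text{data}\big]\le\sum_{J\subseteq V\text{ stable}}\Big(\prod_{k\in J}sw_k\Big)\exp\Big(-\sum_{k\in H\setminus N[J]}X_k\Big).
\label{eq:sumJ}
\end{equation}

\emph{Taking expectations.} In each term of \eqref{eq:sumJ}, the product and the exponential are independent, and the product has mean $\prod_{k\in J}s\bar w_k$. We have $X_k\le2\theta w_k$, so $x_k=\E[X_k]\le2\theta$, and $\sum_{l\sim k}x_l\le2\theta g_k\le1/8$ for $k\in H$. The $X_k$ with $k\in H$ are square-integrable because $d_k<\infty$. Lemma~\ref{lem:suen} on $H\setminus N[J]$, together with $|N[J]|\le\sum_{j\in J}g_j$, gives
\[
\E\exp\Big(-\sum_{k\in H\setminus N[J]}X_k\Big)\le\exp\Big(-\sum_{k\in H}x_k+2\theta\sum_{j\in J}g_j+4\theta^2\sum_{k\in H}d_k\Big).
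\]
Insert these bounds, and then enlarge the sum to all subsets $J$ of $V$. Using
\[
\sum_{J\subseteq V}\ \prod_{j\in J}s\bar w_je^{2\theta g_j}\le\exp\Big(\sum_{j\in V}s\bar w_je^{2\theta g_j}\Big),
\]
we obtain $\log\E\exp\{\theta(n\mu-\hat S_s)\}\le\sum_k\epsilon_k$, where
\[
\epsilon_k=\theta\mu_k+\one\{k\in V\}\,s\bar w_ke^{2\theta g_k}+\one\{k\in H\}\,(4\theta^2d_k-x_k).
\]

\emph{Bounding each term.} There are three cases.
\begin{itemize}
\item If $k\notin V$, then $\epsilon_k\le\theta$ and $\theta d_k\ge\theta g_k>1/16$.
\item If $k\in V\setminus H$, then $\epsilon_k\le\theta+se^{1/8}\le3\theta$ and $\theta d_k>1$.
\item If $k\in H$, then $x_k\ge s\bar w_k+\theta\mu_k-\theta s\,\E[w_k^2]\ge s\bar w_k+\theta\mu_k-\theta^2d_k$. Since $e^u-1\le3u/2$ on $[0,1/8]$,
\[
\epsilon_k\le s(e^{2\theta g_k}-1)+5\theta^2d_k\le8\theta^2d_k .
\]
\end{itemize}
In every case $\epsilon_k\le16\theta\min\{1,\theta d_k\}$, which proves part (ii).
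\end{proof}

\begin{proof}[Proof of part (iii)]
Since $0\le\omega_k(s)\le w_k$, the bias lies between zero and $\sum_k\E[w_k-\omega_k(s)]$. Given the data, unit $k$ is muted with probability at most $\sum_{l<k,\,l\sim k}sw_l$. Therefore
\[
\sum_k\E[w_k-\omega_k(s)]\le\sum_k\E\Big[\frac s2w_k^2+s\sum_{l<k,\,l\sim k}w_kw_l\Big]=\frac s2\sum_{k\sim l}\E[w_kw_l]\le\frac{sn^2\sigma^2}2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The next lemma passes from the grid to all scales.

\begin{lemma}
\label{lem:round}
Let $R\le1$ be a random variable, and let $\alpha,\beta\ge1$. Suppose that $\P(nR>\alpha\Psi(\theta)+\beta/\theta)\le\delta$ for each $\theta\in\Gamma$. Then
\[
\P\Big(nR>\inf_{\theta>0}\{\alpha\Psi(\theta)+2\beta/\theta\}\Big)\le\delta,
\]
and the infimum is at most $2n\sigma\sqrt{2\alpha\beta}$.
\end{lemma}

\begin{proof}
Fix $\theta>0$. If $\theta\ge1$ or $\theta<1/n$, then $\alpha\Psi(\theta)+2\beta/\theta\ge n$. Otherwise $\Gamma$ has a point in $(\theta/2,\theta]$, and $\Psi$ is nondecreasing. In both cases $\P(nR>\alpha\Psi(\theta)+2\beta/\theta)\le\delta$. Now pass to the limit along a minimizing sequence. The last claim follows from $\Psi(\theta)\le\theta n^2\sigma^2$.
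\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\nu=\sum_k\omega_k$. By construction, $\nu\ge n-1/\hat s$ always, and $\nu\le n$ whenever $2\hat s\in\Gamma$. Fix $\theta\in\Gamma$, and put
\[
a=\theta\Psi(\theta),\qquad b=20a+\tfrac54L,\qquad x=b/\theta .
\]
Then $b\ge3$ and $16a-b=-b/5-L$. We split the event $\{n\muLN>n\mu+x\}$ according to $\hat s$. We will use $\sum_{j\ge0}e^{-2^jc}\le2e^{-c}$ for $c\ge1$.

\emph{Case 1: $\hat s\ge\theta$.} We have
\[
n\muLN=\sum_k\omega_kY_k+(n-\nu)\muLN\le\sum_k\omega_kY_k+1/\theta .
\]
Hence $\hat S_s>n\mu+(b-1)/\theta$ for some $s\in\Gamma$ with $s\ge\theta$. By Theorem~\ref{thm:fixed}(i) and Markov's inequality, this has probability at most $\sum_{j\ge0}e^{-2^j(b-1)}\le2e^{1-b}$.

\emph{Case 2: $\hat s<\theta$ and $2\hat s\le1/x$.} By the maximality in \eqref{eq:shat}, the grid point $s=2\hat s\le\min\{\theta,1/x\}$ satisfies $n-\hat n_s>1/s$. For each fixed grid point in this range, Theorem~\ref{thm:fixed}(ii) with all outcomes equal to one bounds the probability of that inequality by $e^{16a-\theta/s}$. The numbers $\theta/s$ are at least $b$ and double from one grid point to the next. The total is at most $2e^{16a-b}$.

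\emph{Case 3: $\hat s<\theta$ and $2\hat s>1/x$.} Here $\nu\le n$, so
\[
\sum_k\omega_k(1-Y_k)\le n(1-\muLN)<n(1-\mu)-x .
\]
Therefore $\sum_k\omega_k(s)(1-Y_k)<n(1-\mu)-x$ for some grid point $s\in(1/(2x),\theta]$. There are at most $2+\log_2b$ such points. By Theorem~\ref{thm:fixed}(ii) applied to the outcomes $1-Y_k$, each contributes probability at most $e^{16a-b}$.

Adding the three cases gives
\[
\P(n\muLN>n\mu+x)\le(2e+4+\log_2b)\,e^{-b/5}e^{-L}\le7e^{-L}=\delta/2 .
\]
The second inequality holds because $(2e+4+\log_2b)e^{-b/5}$ is decreasing for $b\ge3$ and is below $7$ at $b=3$. Replacing $Y$ by $1-Y$ leaves the weights unchanged and replaces $\muLN$ by $1-\muLN$, so the other tail obeys the same bound. Finally, apply Lemma~\ref{lem:round} to $R=|\muLN-\mu|$ with $\alpha=20$ and $\beta=5L/4$, and note that $2\sqrt{50}<15$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

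\begin{proof}
Choose $t>0$ with $t\underline\Psi(t)=L$, and put $\eta_C=\frac14\min\{1,t|C|/\rho_C\}$. Under the law $P_\pm$, all units of a part $C$ share one $\mathrm{Ber}(1/2\pm\eta_C)$ outcome, independently across parts and independently of the design. Assumption~\ref{ass:main} holds because the parts are cliques. The two targets are $1/2\pm\underline\Psi(t)/(4n)$.

For $\eta\le1/4$, the Kullback--Leibler divergence between $\mathrm{Ber}(1/2+\eta)$ and $\mathrm{Ber}(1/2-\eta)$ is $2\eta\log\frac{1+2\eta}{1-2\eta}\le9\eta^2$. The outcome of $C$ is seen with probability $\rho_C$. So the divergence between the two laws of the observations is at most
\[
9\sum_C\rho_C\eta_C^2\le t\sum_C|C|\min\{1,t|C|/\rho_C\}=t\underline\Psi(t)=L .
\]
The Bretagnolle--Huber inequality \cite[Lemma~2.6]{tsybakov} states that the two error probabilities of any test between laws at divergence at most $L$ sum to at least $e^{-L}/2$, which here equals $2\delta$. Apply it to the test that compares $\hat\mu$ with $1/2$. Under one of the two laws, $|\hat\mu-\mu|\ge\underline\Psi(t)/(4n)$ with probability at least $\delta$. Since $\underline r(L)\le2\underline\Psi(t)/n$, the first claim follows.

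\emph{Case (i).} Choose $\theta$ with $\theta\Psi(\theta)=L$, so that $n\,r(L)\le2\Psi(\theta)$. For nonempty $T\subseteq[K]$, let $n_T$ be the number of units with $T\subseteq A_k$, and let $\phi_T(u)=u\min\{1,\theta u/q_T\}$. Since $d_k\le\sum_{\emptyset\ne T\subseteq A_k}n_T/q_T$, we have
\[
\Psi(\theta)\le\sum_T\phi_T(n_T).
\]
Assign each unit $k$ to a uniformly random nonempty subset of $A_k$, and let $C_T$ be the set of units assigned to $T$. The nonempty $C_T$ form a partition into cliques, with $\rho_{C_T}\le q_T$ and $\E|C_T|\ge2^{-m}n_T$.

The function $u\mapsto\theta u^2/(q_T+\theta u)$ is convex and increasing, and it lies between $\phi_T/2$ and $\phi_T$. Also, $\phi_T(cu)\ge c^2\phi_T(u)$ for $0\le c\le1$. Jensen's inequality gives
\[
\E[\underline\Psi(\theta)]\ge\sum_T\E[\phi_T(|C_T|)]\ge\tfrac12\,4^{-m}\sum_T\phi_T(n_T)\ge\tfrac12\,4^{-m}\Psi(\theta).
\]
Fix a partition for which $\underline\Psi(\theta)$ is at least this large. For $\theta'\ge\theta$ we have $\underline\Psi(\theta')\ge\underline\Psi(\theta)$, and for $\theta'\le\theta$ we have $L/\theta'\ge\Psi(\theta)$. Hence $n\,\underline r(L)\ge\frac124^{-m}\Psi(\theta)\ge4^{-(m+1)}n\,r(L)$.

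\emph{Case (ii).} Let the network have degree $D$, and partition the units into singletons, so that $\underline d_k=2^{D+1}$. By the girth condition, $A_k$ meets $D$ other neighborhoods in two points and $D(D-1)$ others in one point, and it meets no others. Thus
\[
d_k=2^{D+1}+4D+2D(D-1)\le3\cdot2^{D+1}.
\]
So $\Psi\le3\underline\Psi$, and $r(L)\le3\,\underline r(L)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:ci} and~\ref{thm:policy}}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
Apply Theorem~\ref{thm:fixed}(i) to $Y$ and to $1-Y$. By Markov's inequality, each endpoint of $\mathcal I(s,\ell)$ is on the wrong side of $\mu$ with probability at most $e^{-\ell}$. Both coverage claims follow by a union bound.

The length of $\mathcal I(s,\ell)$ is at most $W_+/n$, where $W=n-\hat n_s+2\ell/s$. Apply parts (iii) and (i) of Theorem~\ref{thm:fixed} with all outcomes equal to one. They give
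\[
\E[W]\le\frac{sn^2\sigma^2}2+\frac{2\ell}s,\qquad
\E[(-W)_+]\le\int_0^\infty e^{-2\ell-su}\,du=\frac{e^{-2\ell}}s .
\]
For the choices of $s$ and $\ell$ in (i), we have $\ell\ge\log2$, and so
\[
\E[W_+]/n\le\Big(2+\frac{e^{-2\ell}}{2\ell}\Big)\sigma\sqrt\ell\le2.2\,\sigma\sqrt\ell .
\]

For (ii), fix $\theta\in\Gamma$. By Theorem~\ref{thm:fixed}(ii), $n-\hat n_\theta\le16\Psi(\theta)+\ell/\theta$ with probability at least $1-\delta$. On that event the length is at most $(16\Psi(\theta)+3\ell/\theta)/n$. Lemma~\ref{lem:round} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:policy}]
By Theorem~\ref{thm:fixed}(i) and a union bound, with probability at least $1-\delta/2$,
\[
\hat S^{\pi'}_s-\ell/s\le n\mu(\pi')\qquad\text{for all }\pi'\in\Pi\text{ and }s\in\Gamma .
\]
Fix $\theta\in\Gamma$. By Theorem~\ref{thm:fixed}(ii), $\hat S^\pi_\theta\ge n\mu(\pi)-16\Psi_\pi(\theta)-\ell/\theta$ with probability at least $1-\delta/2$. When both events hold,
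\[
n\mu(\hat\pi)\ge\max_{s\in\Gamma}\{\hat S^{\hat\pi}_s-\ell/s\}\ge\hat S^\pi_\theta-\ell/\theta\ge n\mu(\pi)-16\Psi_\pi(\theta)-2\ell/\theta .
\]
Apply Lemma~\ref{lem:round} to $R=\mu(\pi)-\mu(\hat\pi)$ with $\alpha=16$ and $\beta=2\ell$.
\end{proof}

\end{document}
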